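\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{exa}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{When Radial Mixtures Cluster Like Gaussian Mixtures:\\ Exact Risk in Proportional Dimension}
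\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arias-Castro and Pu showed that the norm of a radial vector concentrates in high dimensions, and suggested that Gaussian mixtures may have a universality property as a result. We decide when they do for clustering, in the following setting: the sample size $n$ is proportional to the dimension $d$, the weights are equal or generic, and the centers form a fixed finite configuration known up to rotation. Under regularity conditions on the norm of the noise, we find the limit of the minimax misclassification risk for all but countably many ratios $n/d$. For isotropic radial log-concave noise, Gaussian universality holds if and only if the variance of the squared norm diverges. It holds for the shape functions for which Arias-Castro and Pu obtained a normal limit, and it fails for those for which they obtained a Gamma limit. For example, with two equally likely centers $\pm\mu$, $\|\mu\|\le 1$, the critical ratio $n/d$ for beating chance is of order $\|\mu\|^{-1}$ for uniform noise on a ball, against $\|\mu\|^{-4}$ for Gaussian noise.
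\end{abstract}

\section{Introduction}\label{sec:intro}

Clustering in high dimensions is most often modeled with a Gaussian mixture. A natural relaxation keeps the rotational symmetry of the components and frees their shape, so that each is a translate of a density proportional to $\psi(\|x\|)$.

\citet{acp} studied such densities as the dimension grows; see also \citet{sherlock}. They found that the norm concentrates. Its fluctuations are asymptotically Gamma when $\psi$ has compact support and behaves like a power at the edge, and asymptotically normal for a class of smooth $\psi$ with unbounded support. They went on to suggest that, when data are scarce relative to the dimension, a Gaussian mixture may serve as well as a mixture built on any shape with similar asymptotics. Our aim is to prove such a statement and to find where it stops being true. We work with sample size proportional to dimension, the regime in which the Gaussian problem has a phase transition and an exactly known answer \citep{lesieur,banks,miolane}.

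Let the noise $\xi$ have density proportional to $\psi_d(\|x\|)$ on $\R^d$, scaled so that its norm is close to $\sqrt d$. For a sequence $\rho_d\sim\sqrt d$, put
\begin{equation}\label{W}
W_d=d\log(\|\xi\|/\rho_d),\qquad\text{which has density}\quad f_d(w)\propto e^w\psi_d(\rho_de^{w/d}).
\end{equation}
When it is of order one, $W_d$ is close to $(\|\xi\|^2-\rho_d^2)/2$. We assume the following.
\begin{itemize}
\item[(A1)] $W_d/d\to0$ in probability, and $\E e^{-4W_d/d}=O(1)$.
\item[(A2)] $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}f_d=O(1)$.
\item[(A3)] Either $f_d$ converges in $L^1$ to the density $f$ of a random variable $W$, or else $\sup_{|c|\le1}\|f_d(\cdot+c)-f_d\|_1\to0$. In the second case we write $W=\infty$.
\end{itemize}
Gaussian noise has $W=\infty$. For the uniform law on a ball, $-W$ is standard exponential.

Fix positive weights $p_1,\dots,p_K$ summing to one and points $a_1,\dots,a_K\in\R^r$. The unknown is a frame, meaning a matrix $V\in\R^{d\times r}$ with $V^\top V=I$. We observe $n$ independent copies of
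\[
X=Va_z+\xi,\qquad \P(z=k)=p_k,\qquad z\text{ independent of }\xi,
\]
without their labels $z$, and use them to build a classification rule $\hat c$. The minimax risk is
\begin{equation}\label{risk}
\cR_{n,d}=\inf_{\hat c}\ \sup_V\ \E\Big[\min_\sigma \P_V\big(\hat c(X)\ne\sigma(z)\,\big|\,\hat c\big)\Big],
\end{equation}
where $(z,X)$ is a new draw and $\sigma$ ranges over permutations of the labels. Randomization is allowed. For the upper bound on the risk we need one more assumption.
\begin{itemize}
\item[(A4)] Two subsets of $\{1,\dots,K\}$ with the same total weight carry the same multiset of weights.
\end{itemize}
This holds for equal weights, for almost all weights, and whenever $K=2$.

Under (A1)--(A4), we compute the limit of $\cR_{n,d}$ as $n/d\to\alpha$, for all $\alpha$ outside a countable set. The limit depends on the noise only through $W$. If $W=\infty$ it is the Gaussian limit, and a Gaussian fit that ignores $\psi_d$ comes arbitrarily close to it. If $W$ is finite, two symmetric components can be clustered strictly below the Gaussian threshold. The mechanism is visible in the identity
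\[
\tfrac12\|\mu+\xi\|^2=\tfrac12\|\xi\|^2+\ip\xi\mu+\tfrac12\|\mu\|^2 .
\]
The norm of an observation is a noisy linear measurement of its center. For the Gaussian, the measurement error is of order $\sqrt d$ and drowns the signal. For the ball it is of order one. Thus concentration of the norm produces universality, but too much concentration destroys it.

Section~\ref{sec:one} treats one observation and Section~\ref{sec:many} the whole sample. Sections~\ref{sec:compact} and~\ref{sec:noncompact} apply the results to compactly supported, non-compactly supported and log-concave shapes. In Section~\ref{sec:discussion} we compare with earlier work, including the work from which our methods are drawn, and return to statistical modeling.

\section{The case of one observation}\label{sec:one}

Assumptions (A1)--(A3) are in force in this section and the next. We write $\gamma_d$ for the standard Gaussian measure on $\R^d$, $\cL$ for the law of a random variable, $\TV$ for total variation, $\KL$ for relative entropy and $\MI$ for mutual information. For matrices, $\|\cdot\|$ is the operator norm, $\ip\cdot\cdot$ the trace inner product and $\preceq$ the semidefinite order. Constants $c,C>0$ do not depend on $d$.

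\subsection{Convergence of experiments}

Let $\ell_\mu(x)=\ip x\mu-\|\mu\|^2/2$, and let $G_\mu$ be the law of $(x,y)$, where
\begin{equation}\label{limit}
x\sim\mathcal N(\mu,I_d),\qquad y=\ell_\mu(x)+W,\qquad W\text{ independent of }x.
\end{equation}
This is a Gaussian observation together with a noisy reading of its own log-likelihood ratio. When $W=\infty$, the reading is the constant $\infty$ and can be ignored.

\begin{thm}\label{thm:lecam}
There are Markov kernels $A_d$ and $B_d$, not depending on $\mu$, such that, uniformly over $\mu$ of bounded norm,
\[
\TV\big(A_d\cL(\mu+\xi),G_\mu\big)\to0,\qquad \TV\big(B_dG_\mu,\cL(\mu+\xi)\big)\to0 .
\]
\end{thm}

\begin{proof}
Let $X=\mu+\xi$, let $\chi$ be the norm of an independent standard Gaussian vector in $\R^d$, and put
\begin{equation}\label{xy}
x=\chi X/\|X\|,\qquad y=d\log(\|X\|/\rho_d).
\end{equation}
By polar coordinates, the density of $(x,y)$ with respect to $\gamma_d(\dd x)\,\dd y$ is exactly
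\begin{equation}\label{exact}
e^\lambda f_d(y-\lambda),\qquad
\lambda=d\log\frac{\|X\|}{\|X-\mu\|}=-\frac d2\log\Big(1-\frac{2\ip x\mu}{\|x\|\rho_de^{y/d}}+\frac{\|\mu\|^2}{\rho_d^2e^{2y/d}}\Big).
\end{equation}
We compare it with $e^\ell f_d(y-\ell)$, where $\ell=\ell_\mu(x)$. The latter is the density of \eqref{limit} with $W_d$ in place of $W$.

Take $\eps_d\to0$ so slowly that $\eps_d\sqrt d\to\infty$ and $\P(|W_d|\le\eps_dd/2)\to1$. Fix $T$ and let
\[
S=\big\{|\ip x\mu|\le T,\ \big|\|x\|/\sqrt d-1\big|\le\eps_d,\ |y|\le\eps_dd\big\}.
\]
Both $\lambda-\ell$ and $\partial_y\lambda$ tend to $0$ uniformly on $S$. Let $\tilde f_d$ be the convolution of $f_d$ with the uniform density on $[0,s]$, so that $\|\tilde f_d'\|_1\le2/s$. For $x$ as in $S$ and $d$ large, a change of variables gives
\[
\int_{|y|\le\eps_dd}|f_d(y-\lambda)-f_d(y-\ell)|\,\dd y\le3\|f_d-\tilde f_d\|_1+\frac4s\sup_S|\lambda-\ell| .
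\]
By (A3), the right side vanishes as $d\to\infty$ and then $s\to0$. So the $L^1$ distance on $S$ between the two densities tends to $0$. The second density gives $S$ probability $1-O(1/T)-o(1)$. Since $T$ is arbitrary, the full $L^1$ distance tends to $0$.

If $W$ is finite, we may now replace $f_d$ by $f$. We let $A_d$ be the map \eqref{xy} and let $B_d$ send $(x,y)$ to $\rho_de^{y/d}x/\|x\|$. If $W=\infty$, then (A3) allows us to replace $f_d(y-\ell)$ by $f_d(y)$. In that case $A_d$ discards $y$, and $B_d$ starts by drawing $y$ from $f_d$.
\end{proof}

\subsection{The limiting mixture}

Let $P_V$ be the law of $X=Va_z+\xi$, and let $P_0$ be its average over a uniformly distributed frame $V$. Let $N_V=\sum_kp_kG_{Va_k}$. A superscript $+$ indicates the joint law with the label $z$.

We extend $N_V$ to every $m\in\R^{d\times r}$ with $Q:=m^\top m\preceq I$. Stack $m$ on top of $(I-Q)^{1/2}$ to get a frame $\tilde m$ in dimension $d+r$. Then $N_m^+$ is obtained from $N^+_{\tilde m}$ by hiding the last $r$ coordinates of $x$. For $m=0$ this gives $N_0=\gamma_d\otimes\cL(y)$. Define
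\begin{equation}\label{Psi}
\Psi(Q)=\KL(N_m\|N_0),\qquad \cE(Q)=\text{Bayes error for predicting $z$ from $(x,y)$ under $N_m^+$}.
\end{equation}
By rotational symmetry these depend on $m$ only through $Q$. Taking $m=Q^{1/2}$ expresses them as integrals in fixed dimension.

With respect to the product of $\gamma_d$, counting measure and Lebesgue measure, $N_m^+$ has density
\begin{equation}\label{density}
\E_g\Lambda\big(m^\top x+(I-Q)^{1/2}g,\,k,\,y\big),\qquad \Lambda(t,k,y)=p_ke^{\ell_{a_k}(t)}f\big(y-\ell_{a_k}(t)\big),
\end{equation}
where $g\sim\gamma_r$. If $W=\infty$, omit $y$ and the factor $f$. Rotations act continuously on $L^1(\gamma_{d+r})$, so $m\mapsto N_m^+$ is continuous in total variation.

To pass from total variation to entropy we use $M(P\|H)=\int(\log^+\dd P/\dd H)^2\,\dd P$. Since $u(\log^+u)^2$ is convex, $M$ is convex in $P$ and is not increased by Markov kernels. If $M(P\|H)$ and $M(P'\|H')$ are bounded, then for all $T\ge1$,
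\begin{equation}\label{KLcont}
|\KL(P\|H)-\KL(P'\|H')|\le C/T+Ce^T\big(\TV(P,P')+\TV(H,H')\big).
\end{equation}
Indeed, truncating the logarithm to $[-T,T]$ costs $C/T$, and makes the integrand a $Ce^T$-Lipschitz function of the two densities.

\begin{lem}\label{lem:moment}
There is a law $H$, under which $x\sim\gamma_d$ in the coordinates \eqref{xy}, such that $M(P_V\|H)\le C$ for all $V$. For any law $\pi$ on frames, with $\bar P=\int P_V\,\pi(\dd V)$,
\begin{equation}\label{second}
\iint\big(\log\dd P_V/\dd\bar P\big)^2\,\dd P_V\,\pi(\dd V)\le C.
\end{equation}
Also, $M(P_V\|P_0)\le C$ and $M(N_m\|N_0)\le C$.
\end{lem}

\begin{proof}
Let $f_d^*(y)=\sup_wf_d(w)e^{-|y-w|}$. Its integral is bounded by (A2). Let $H$ be the product of $\gamma_d$ and the normalized $f_d^*$. The density \eqref{exact} is at most $f_d^*(y)e^{2\lambda^+}$, and
\[
\lambda^+\le\frac d2\cdot\frac{2|\ip\xi\mu|+\|\mu\|^2}{\|\xi\|^2},\qquad\text{so}\qquad \E(\lambda^+)^2\le C\E\Big[\frac d{\|\xi\|^2}+\frac{d^2}{\|\xi\|^4}\Big]\le C
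\]
by (A1). Averaging over the components gives the first claim.

Next write $\log(\dd P_V/\dd\bar P)=\log(\dd P_V/\dd H)-\log(\dd\bar P/\dd H)$. Under the joint law of $(V,X)$, each of $\log(\dd\bar P/\dd H)$ and $\log(\dd P_V/\dd\bar P)$ is below $-u$ with probability at most $e^{-u}$. This proves \eqref{second}. Taking $\pi$ uniform and using symmetry bounds $M(P_V\|P_0)$.

By Fatou's lemma, a version of $f$ satisfies (A2). The same argument, with $\ell$ in place of $\lambda$ and $N_0$ in place of $\bar P$, bounds $M(N_V\|N_0)$. Hiding coordinates can only decrease this quantity.
\end{proof}

We do not know that $\Psi$ is convex. The following weaker property will be enough.

\begin{lem}\label{lem:Psi}
The functions $\Psi$ and $\cE$ are continuous, and $\Psi$ is nondecreasing. For every continuous nondecreasing path $Q(s)$,
\[
\int_0^1\Psi(Q(s))\,\dd s\ge\Psi\Big(\int_0^1Q(s)\,\dd s\Big).
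\]
\end{lem}

\begin{proof}
Continuity follows from that of $m\mapsto N_m^+$, together with \eqref{KLcont} and Lemma~\ref{lem:moment}.

Given $Q\preceq Q'$, put $D=(Q'-Q)/2$. Consider the frame with blocks $Q^{1/2}$, $D^{1/2}$, $D^{1/2}$, $(I-Q')^{1/2}$, and split $x=(x_0,x_1,x_2,x_3)$ accordingly. The relative entropy with respect to $N_0$ equals $\Psi(Q)$ for $(x_0,y)$. It equals $\Psi(Q+D)$ for each of $(x_0,x_1,y)$ and $(x_0,x_2,y)$, and $\Psi(Q')$ for $(x_0,x_1,x_2,y)$. Monotonicity follows. Since $N_0$ is a product measure, we also get
\[
\Psi(Q)+\Psi(Q')-2\Psi(Q+D)=\MI(x_1;x_2\mid x_0,y)\ge0.
\]

Now take a chain $Q_1\preceq\dots\preceq Q_l$. Replacing two neighbors by two copies of their midpoint preserves the order and the mean, and does not increase $\sum\Psi(Q_i)$. If the neighbors differ, it strictly decreases $\sum\ip{Q_i}{Q_i}$. Minimize the latter sum over the compact set of chains that have the same mean and no larger $\sum\Psi(Q_i)$. The minimizer must be constant. This proves the inequality for chains, and Riemann sums give it for paths.
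\end{proof}

The next lemma shows that $N_m$ is the predictive law under any sufficiently spread-out posterior with mean $m$.

\begin{lem}\label{lem:pred}
Let $\pi$ be a law on frames with mean $m$, and let $\tau$ be the largest eigenvalue of its covariance on $\R^{dr}$. As $\tau\to0$, uniformly in $d$ and $\pi$,
\[
\TV\Big(\int(N_V^+)^{\otimes2}\,\pi(\dd V),\ (N_m^+)^{\otimes2}\Big)\to0.
\]
\end{lem}

\begin{proof}
For a function $\Theta$ of two triples $(t_i,k_i,y_i)$, let $\Theta_m$ be obtained as in \eqref{density}: substitute $t_i=m^\top x_i+(I-m^\top m)^{1/2}g_i$ and average over $g_1,g_2$. We must show that $\int\Theta_V\,\pi(\dd V)-\Theta_m\to0$ in $L^1$ for $\Theta=\Lambda\otimes\Lambda$. Each map $\Theta\mapsto\Theta_m$ is an $L^1$ contraction, so we may instead take $\Theta$ continuous with compact support. It then suffices to prove convergence in $L^2$.

Let $U(O)$ be the expectation of $\Theta(t,\cdot)\Theta(t',\cdot)$, integrated over the remaining variables, when the pairs $(t_1,t_1')$ and $(t_2,t_2')$ are independent and Gaussian, with standard marginals and cross-covariance $O$. The function $U$ is continuous on $\{\|O\|\le1\}$. With $V,V'$ drawn independently from $\pi$, the squared $L^2$ norm equals
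\[
\E U(V^\top V')-2\E U(V^\top m)+U(m^\top m).
\]
Every entry of $(V-m)^\top V'$ and of $(V-m)^\top m$ has second moment at most $\tau$. Hence $V^\top V'-m^\top m$ and $V^\top m-m^\top m$ tend to $0$ in probability, and the display tends to $0$.
\end{proof}

Finally, the unlabeled law determines the labeled one. We write $\sigma N_m^+$ for the law of $(\sigma(z),x,y)$.

\begin{lem}\label{lem:ident}
Assume (A4). As $\TV(N_m,N_{m'})\to0$, we have $\min_\sigma\TV(\sigma N_m^+,N_{m'}^+)\to0$, uniformly in $d$, $m$ and $m'$.
\end{lem}

\begin{proof}
Only the joint column span of $m$ and $m'$ matters, so we may take $d=2r$. By compactness it suffices to treat the case $N_m=N_{m'}$. Each of these laws is a finite mixture of possibly degenerate Gaussians, with an independent $W$ added to the last coordinate if $W$ is finite. The characteristic function of $W$ is nonzero near the origin, and those of the Gaussian mixtures are entire. So the two Gaussian mixtures agree. Finite Gaussian mixtures are identifiable \citep{yakowitz}; the degenerate case follows by convolving with a standard Gaussian. Each distinct component therefore has the same total weight on both sides, and (A4) provides the permutation.
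\end{proof}

\section{The case of a proportional sample}\label{sec:many}

From now on $n/d\to\alpha\in(0,\infty)$. For $0\preceq Q\prec I$, define
\begin{equation}\label{Phi}
\Phi_\alpha(Q)=\alpha\Psi(Q)+\tfrac12\tr Q+\tfrac12\log\det(I-Q).
\end{equation}
This function is continuous and tends to $-\infty$ as $\|Q\|\to1$, so it attains its maximum. We call $\alpha$ \emph{regular} if the maximizer is unique, and we then denote it by $Q_*$.

\subsection{Convergence of the information}

Give $V$ the uniform prior. For an $r\times r$ matrix $h\succeq0$, introduce the side observation $Z_h=\sqrt d\,Vh^{1/2}+Z$, where $Z$ has independent standard Gaussian entries. Let $\cD=(X_1,\dots,X_j,Z_h)$. Given $\cD$, let $m$ be the posterior mean of $V$, let $\tau$ be the largest eigenvalue of its posterior covariance, and let $\bar P_{j,h}$ be the predictive law of $X_{j+1}$. Put
\[
Q_j(h)=\E[m^\top m],\qquad F_j(h)=j\KL(P_V\|P_0)+\tfrac d2\tr h-\MI(V;\cD).
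\]

We use the following known facts, valid for any bounded prior; see \citet{guo} and \citet[(2.2) and Lemmas~2.1--2.3]{cmx}. Independent observations $Z_h$ and $Z_{h'}$ are together equivalent to $Z_{h+h'}$. The function $h\mapsto\MI(V;Z_h)$ is concave and $C^1$. Its gradient is $\frac d2\E[(V-\E[V|Z_h])^\top(V-\E[V|Z_h])]$, and this gradient is nonincreasing in $h$. Applying these facts conditionally on $X_1,\dots,X_j$, we get
\begin{equation}\label{facts}
F_j\text{ is convex},\qquad\nabla F_j=\tfrac d2Q_j,\qquad Q_j(h)\text{ is nondecreasing in }h.
\end{equation}
By the tower property, $Q_j(h)$ is also nondecreasing in $j$. By the chain rule and Lemma~\ref{lem:moment},
\begin{equation}\label{incr}
D_j(h):=F_{j+1}(h)-F_j(h)=\E\KL(\bar P_{j,h}\|P_0)\in[0,C].
\end{equation}

The initial value $F_0$ is governed by the convex function $\varphi(h)=\frac12\tr h-\frac12\log\det(I+h)$:
\begin{equation}\label{init}
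d\varphi(h)\le F_0(h)\le d\varphi(h)+C\|h\|.
\end{equation}
To see this, write $V=Y(Y^\top Y)^{-1/2}$ with $Y$ standard Gaussian. The matrices $Z_h$ and $Yh^{1/2}+Z$ have the same covariance, so $F_0(h)-d\varphi(h)$ is the relative entropy between their laws. By convexity, this is at most $\frac12\|h\|\E\|\sqrt dV-Y\|_F^2\le\frac12\|h\|\E\|dI-Y^\top Y\|_F^2/d\le C\|h\|$.

Direct differentiation gives, for $0\preceq Q\prec I$,
\begin{equation}\label{dual}
\min_{h\succeq0}\big\{\varphi(h)-\tfrac12\ip hQ\big\}=\tfrac12\tr Q+\tfrac12\log\det(I-Q).
\end{equation}
The minimum is attained at $R(Q):=(I-Q)^{-1}-I$, which is nondecreasing in $Q$.

Set $\delta=d^{-1/4}$, $\eta=d^{-1/8}$ and $\Delta_j(h)=\tr\{Q_j(h+\delta I)-Q_j(h)\}$. The next lemma evaluates the increment \eqref{incr} wherever $\Delta_j(h)$ is small.

\begin{lem}\label{lem:conc}
Uniformly over $j\le n$ and $\|h\|\le2/\eta$,
\begin{equation}\label{conc}
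\E\tau+\E\|m^\top m-Q_j(h)\|\le C\Delta_j(h)+o(1).
\end{equation}
For each $\eps>0$ there is $C_\eps$ such that, for large $d$ and in the same range,
\begin{equation}\label{cavity}
|D_j(h)-\Psi(Q_j(h))|\le\eps+C_\eps\Delta_j(h).
\end{equation}
\end{lem}

\begin{proof}
Write $\Delta=\Delta_j(h)$.

\medskip\noindent{\em Posterior covariance.}
Let $m'$ be the posterior mean after a further observation $Z_{\delta I}$, so that $\E\|m'-m\|_F^2=\Delta$. Let $U$ be a unit top eigenvector of the posterior covariance given $\cD$. The new observation measures $\ip UV$ with error variance $1/(\delta d)$. Hence
\[
\E\tau=\E\ip U{V-m'}^2+\E\ip U{m'-m}^2\le1/(\delta d)+\Delta.
\]

\noindent{\em Information density.}
Let $\iota$ be the logarithm of the conditional density of $\cD$ given $V$ divided by the marginal density of $\cD$. By symmetry, the conditional law of $\iota$ given $V$ does not depend on $V$. We bound its variance by the Efron--Stein inequality, conditionally on $V$. Deleting $X_i$ changes $\iota$ by $\log(\dd P_V/\dd\bar P)(X_i)$, where $\bar P$ is the predictive law given the rest of $\cD$. This change has bounded second moment by \eqref{second}. As a function of $Z$, $\iota$ equals a constant minus
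\[
\log\int\exp\Big(\sqrt d\,\ip Z{(V'-V)h^{1/2}}-\tfrac d2\|(V'-V)h^{1/2}\|_F^2\Big)\,\P(\dd V'\mid X_1,\dots,X_j),
\]
so it is $2\sqrt{d\tr h}$-Lipschitz. With the Gaussian Poincar\'e inequality, we obtain $\Var\iota\le C(j+d\|h\|)=O(d^{9/8})$.

\medskip\noindent{\em Posterior mean.}
Fix a unit vector $e\in\R^r$. Let $J(\cD)$ be the mutual information, under the posterior given $\cD$, between $V$ and a further observation $Z_{\delta ee^\top}$. It is the conditional expectation given $\cD$ of a difference of two information densities of the kind just treated. So its standard deviation is $O(d^{9/16})=o(\delta d)$. The facts preceding \eqref{facts} give
\[
J(\cD)\le\tfrac{\delta d}2\big(1-\|me\|^2\big),\qquad\E J(\cD)\ge\tfrac{\delta d}2\big(1-\E\|me\|^2-\Delta\big).
\]
Thus $1-\|me\|^2-2J(\cD)/(\delta d)$ is nonnegative with mean at most $\Delta$. It follows that
\[
\E\big|\|me\|^2-\E\|me\|^2\big|\le2\Delta+o(1).
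\]
Finitely many vectors $e$ determine a symmetric matrix, so \eqref{conc} holds.

\medskip\noindent{\em Increment.}
Suppose $\Delta\to0$ along a sequence. By \eqref{conc}, Theorem~\ref{thm:lecam} and Lemma~\ref{lem:pred}, both $\TV(A_d\bar P_{j,h},N_m)$ and $\TV(B_dN_m,\bar P_{j,h})$ tend to $0$ in probability. The same holds for the pair $P_0,N_0$, because the prior has mean $0$ and covariance $I/d$. Data processing, \eqref{KLcont} and Lemma~\ref{lem:moment} now give, in probability,
\[
\KL(\bar P_{j,h}\|P_0)\ge\KL(N_m\|N_0)-o(1)\ge\KL(\bar P_{j,h}\|P_0)-o(1).
\]
All terms are bounded and $\Psi$ is uniformly continuous. Using \eqref{conc} again, we get $D_j(h)-\Psi(Q_j(h))\to0$. As this difference is always bounded, \eqref{cavity} follows.
\end{proof}

\begin{prp}\label{prp:free}
For every $h\succeq0$,
\[
F_n(h)/d\to\cF(\alpha,h):=\max_Q\big\{\Phi_\alpha(Q)+\tfrac12\ip hQ\big\}.
\]
\end{prp}

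\begin{proof}
{\em Upper bound.}
We remove the observations one at a time and compensate with side information. For $s\ge0$, put $h_n(s)=h+sI$ and, for $j=n-1,\dots,0$,
\[
q_j(s)=Q_j(h_{j+1}(s)),\qquad R_j(s)=R\big((1-\eta)q_j(s)\big),\qquad h_j(s)=h_{j+1}(s)+\frac{R_j(s)-h}n.
\]
Then $h_j(s)=sI+\frac jnh+\frac1n\sum_{i\ge j}R_i(s)\succeq0$, and $\|h_j(s)\|\le2/\eta$ for $s\le1$ and large $d$. Since $Q_j$ and $R$ are nondecreasing, backward induction gives $h_j(s+\delta)\succeq h_j(s)+\delta I$. Therefore
\begin{equation}\label{avg}
\frac1\eta\int_0^\eta\Delta_j(h_{j+1}(s))\,\dd s\le\frac1\eta\int_0^\eta\tr\{q_j(s+\delta)-q_j(s)\}\,\dd s\le\frac{r\delta}\eta\to0.
\end{equation}
By the convexity of $F_j$,
\[
F_{j+1}(h_{j+1})-F_j(h_j)\le D_j(h_{j+1})+\frac d{2n}\ip{h-R_j}{q_j}.
\]
For $s\le\eta$, \eqref{init} and the convexity of $\varphi$ give $F_0(h_0)/d\le\frac1n\sum_j\varphi(R_j)+o(1)$. Also $F_n(h)\le F_n(h_n)$. Sum over $j$, average over $s\in[0,\eta]$, and apply \eqref{cavity} and \eqref{avg}. This yields
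\[
\frac{F_n(h)}d\le\frac1{n\eta}\sum_{j<n}\int_0^\eta\Big[\alpha\Psi(q_j)+\tfrac12\ip h{q_j}+\varphi(R_j)-\tfrac12\ip{R_j}{q_j}\Big]\dd s+o(1).
\]
Replacing $q_j$ by $(1-\eta)q_j$ changes the first two terms in the bracket by $o(1)$ and can only increase the last. By \eqref{dual}, the bracket is then at most $\cF(\alpha,h)$.

\medskip\noindent{\em Lower bound.}
Fix $Q\prec I$. Let $\bar F_j(h)=\eta^{-1}\int_0^\eta F_j(h+sI)\,\dd s$, define $\bar Q_j$ from $Q_j$ in the same way, and put
\[
T_j=\min_{h'\succeq0}\big\{\bar F_j(h')-\tfrac d2\ip{h'}Q\big\}.
\]
Since $\bar F_j\ge d\varphi$ and $\bar F_j(0)\le Cd$, the minimum is attained in a bounded set that does not depend on $d$ or on $j\le n$. Let $h'$ be a minimizer for $T_{j+1}$. The first-order condition gives $\bar Q_{j+1}(h')\succeq Q$. The matrix $\bar Q_{j+1}(h')-\bar Q_j(h')$ is positive semidefinite, and its trace is
\[
\frac2{d\eta}\{D_j(h'+\eta I)-D_j(h')\}=o(1).
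\]
As in \eqref{avg}, the average of $\Delta_j(h'+sI)$ over $s\in[0,\eta]$ is at most $r\delta/\eta$. By \eqref{cavity} and Lemma~\ref{lem:Psi}, uniformly in $j$,
\begin{align*}
T_{j+1}-T_j\ge\bar F_{j+1}(h')-\bar F_j(h')&=\frac1\eta\int_0^\eta\Psi(Q_j(h'+sI))\,\dd s+o(1)\\
&\ge\Psi(\bar Q_j(h'))-o(1)\ge\Psi(Q)-o(1).
\end{align*}
Summing over $j$, and bounding $T_0$ by \eqref{init} and \eqref{dual}, we get $T_n\ge d\Phi_\alpha(Q)-o(d)$. Finally, $F_n(h)\ge\bar F_n(h)-rd\eta/2\ge T_n+\frac d2\ip hQ-o(d)$.
\end{proof}

\begin{prp}\label{prp:regular}
All but countably many $\alpha>0$ are regular.
\end{prp}

\begin{proof}
Let $\mathcal M$ be the compact set of maximizers of $\Phi_\alpha$, and let $S(h)=\max_{Q\in\mathcal M}\ip hQ$. The directional derivative of $\cF(\alpha,\cdot)$ at $0$ in the direction $h$ is $S(h)/2$. By \eqref{facts}, $F_n(h+h')+F_n(0)\ge F_n(h)+F_n(h')$ for $h,h'\succeq0$. So Proposition~\ref{prp:free} shows that $S$ is superadditive on the positive cone.

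Let $Q^+\in\mathcal M$ have maximal trace. For $0\preceq h\preceq I$,
\[
S(h)+S(I-h)\le S(I)=\ip h{Q^+}+\ip{I-h}{Q^+}.
\]
This forces $S(h)=\ip h{Q^+}$, and hence $Q\preceq Q^+$ for all $Q\in\mathcal M$.

The convex function $\cF(\cdot,0)$ is differentiable outside a countable set. At a point of differentiability, $\Psi$ is constant on $\mathcal M$, and therefore so is $\tr Q+\log\det(I-Q)$. The latter function is strictly decreasing for the semidefinite order. Thus $\mathcal M=\{Q^+\}$.
\end{proof}

\subsection{Convergence of the risk}

We can now prove the main result.

\begin{thm}\label{thm:main}
Assume (A1)--(A4), and let $n/d\to\alpha$ with $\alpha$ regular. Then
\[
\cR_{n,d}\to\cR_W(\alpha):=\cE(Q_*),
\]
where $Q_*$ maximizes \eqref{Phi}, and $\Psi$ and $\cE$ are given by \eqref{Psi}.
\end{thm}

\begin{proof}
Applying one uniformly random rotation to the sample and to the new point makes the risk of any procedure constant in $V$. So $\cR_{n,d}$ equals the Bayes risk under the uniform prior.

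Fix a small $\eps>0$. We write $o_\eps(1)$ for a quantity whose absolute value has an upper limit, as $d\to\infty$, that vanishes with $\eps$. For each $j\in[(1-\eps)n,n]$, choose $s_j\in[\eps,2\eps]$ with $\Delta_j(s_jI)\le r\delta/\eps$, which is possible by averaging. We claim that
\begin{equation}\label{overlap}
\max_j\|Q_j(s_jI)-Q_*\|=o_\eps(1).
\end{equation}
Consider a subsequence along which $j/d\to\alpha'$, $s_j\to s$ and $Q_j(s_jI)\to Q'$. By \eqref{facts} and Proposition~\ref{prp:free}, $Q'/2$ is a subgradient of $\cF(\alpha',\cdot)$ at the interior point $sI$. By Danskin's theorem, $Q'$ lies in the convex hull of the maximizers that define $\cF(\alpha',sI)$. These maximizers tend to $Q_*$ as $\eps\to0$, because $\alpha$ is regular. This proves \eqref{overlap}. By Lemma~\ref{lem:conc}, for $\cD=(X_1,\dots,X_j,Z_{s_jI})$ and uniformly in $j$,
\begin{equation}\label{good}
\E\tau\to0,\qquad\E\|m^\top m-Q_*\|=o_\eps(1),\qquad D_j(s_jI)=\Psi(Q_*)+o_\eps(1).
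\end{equation}

\noindent{\em Lower bound.}
Take $j=n$ and allow $\hat c$ to depend on all of $\cD$. Let $e_\sigma(V)$ be the probability under $P_V^+$ that $\hat c(X)\ne\sigma(z)$, and let $\bar e_\sigma$ be the same probability under $B_dN_m^+$. Then $\bar e_\sigma\ge\cE(m^\top m)$ for every $\sigma$. The first two posterior moments of $e_\sigma(V)$ are the predictive probabilities of misclassifying one new point and two new points. By Theorem~\ref{thm:lecam} and Lemma~\ref{lem:pred}, they differ from $\bar e_\sigma$ and $\bar e_\sigma^2$ by $o(1)$ in probability. So $e_\sigma(V)-\bar e_\sigma\to0$ in $L^2$ for each of the finitely many $\sigma$, uniformly over procedures. Hence $\E\min_\sigma e_\sigma(V)\ge\cE(Q_*)-o_\eps(1)$.

\medskip\noindent{\em Upper bound.}
The following procedure uses no side observation. Draw $j$ uniformly from the integers in $[(1-\eps)n,n)$ and put $\hat N=A_d\bar P_{j,0}$. Choose $\hat m$ with $\|\hat m\|\le1$ that minimizes $\TV(N_{\hat m},\hat N)$ to within $1/d$. Classify a new point by applying $A_d$ and then the Bayes rule of $N^+_{\hat m}$.

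For the analysis, let $\cD$ and $m$ be as in \eqref{good}. Since $\bar P_{j,0}$ is a conditional average of $\bar P_{j,s_jI}$, \eqref{incr} gives, for each $j$,
\[
\E\KL(\bar P_{j,s_jI}\|\bar P_{j,0})=D_j(s_jI)-D_j(0).
\]
The average of $D_j(0)$ over $j$ telescopes. By Proposition~\ref{prp:free} it converges to
\[
\frac{\cF(\alpha,0)-\cF((1-\eps)\alpha,0)}{\eps\alpha}=\Psi(Q_*)+o_\eps(1),
\]
where we used regularity again. So \eqref{good} and Pinsker's inequality give $\E\TV(\bar P_{j,s_jI},\bar P_{j,0})=o_\eps(1)$, the expectation now including $j$. By Theorem~\ref{thm:lecam} and Lemma~\ref{lem:pred},
\begin{equation}\label{Nhat}
\E\TV(\hat N,N_m)=o_\eps(1).
\end{equation}
Hence $\E\TV(N_{\hat m},N_m)=o_\eps(1)$. Lemma~\ref{lem:ident} provides a permutation $\sigma$, depending on $(m,\hat m)$, with $\E\TV(\sigma N_m^+,N_{\hat m}^+)=o_\eps(1)$. Applying Theorem~\ref{thm:lecam} and Lemma~\ref{lem:pred} once more, now with labels, the Bayes risk of the procedure is at most
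\[
\E\cE(m^\top m)+2\E\TV(\sigma N_m^+,N_{\hat m}^+)+o(1)=\cE(Q_*)+o_\eps(1).
\]
Let $\eps\to0$ in both bounds.
\end{proof}

We write $\cR_\infty(\alpha)$ for the limit when $W=\infty$. In that case $N_V$ is the Gaussian mixture $\sum_kp_k\mathcal N(Va_k,I_d)$.

By the \emph{Gaussian fit} with parameter $\eps$ we mean the following version of the procedure above, which does not involve $\psi_d$. Replace each observation $X$ by $x=\chi X/\|X\|$. Let $\hat N$ be the predictive law after $j$ observations, computed as if they came from the Gaussian mixture with the uniform prior on $V$. Then choose $\hat m$ and classify as before, with $W=\infty$ and with the random rotation.

\begin{thm}\label{thm:fit}
Assume (A1)--(A4), with any $W$, and let $\alpha$ be regular for $W=\infty$. The minimax risk among procedures that use only the directions $X/\|X\|$ tends to $\cR_\infty(\alpha)$. The maximal risk of the Gaussian fit is $\cR_\infty(\alpha)+o_\eps(1)$.
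\end{thm}

\begin{proof}
Let $P_V'$ be the law of $x$. The proof of Theorem~\ref{thm:main} used only three properties of the observations: rotational equivariance, the conclusion of Theorem~\ref{thm:lecam}, and the first bound of Lemma~\ref{lem:moment}. The family $P_V'$ has all three, with $W=\infty$, identity kernels and $H=\gamma_d$. This proves the first claim.

For the second claim it is enough to check \eqref{Nhat} for the Gaussian predictive law $\hat N_j$. We have
\[
\log(\dd P_V'/\dd N_V)\le\log(\dd P_V'/\dd\gamma_d)+C+C\|V^\top x\|.
\]
Since $\KL(P_V'\|\gamma_d)\le C$, the Donsker--Varadhan inequality bounds $\E\|V^\top x\|^2$. Hence $M(P_V'\|N_V)\le C$, and \eqref{KLcont} gives $\KL(P_V'\|N_V)\to0$. By the chain rule and convexity,
\[
\sum_{j<n}\E\KL(\bar P'_{j,0}\|\hat N_j)\le n\KL(P_V'\|N_V)=o(n).
\]
For $j$ uniform in $[(1-\eps)n,n)$, this gives $\E\TV(\bar P'_{j,0},\hat N_j)\to0$, and \eqref{Nhat} follows.
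\end{proof}

In particular, $\cR_W(\alpha)\le\cR_\infty(\alpha)$ whenever both are defined, so Gaussian noise is least favorable.

\subsection{Two symmetric components}\label{sec:two}

Take $K=2$, $r=1$, equal weights, and $a_1=-a_2=a>0$. Let $(t,y)$ have the limiting law in dimension one, and define
\[
\alpha_c=\inf_{0<q<1}\frac{-q-\log(1-q)}{2\Psi(q)},\qquad\kappa=\E\big[(\E[t^2-1\mid y])^2\big].
\]

\begin{prp}\label{prp:two}
If $\alpha<\alpha_c$, then $\cR_{n,d}\to1/2$. If $\alpha>\alpha_c$, then $\limsup\cR_{n,d}<1/2$. For $W=\infty$ we have $\alpha_c=a^{-4}$, while for every finite $W$ we have $\alpha_c\le1/\kappa<a^{-4}$.
\end{prp}

\begin{proof}
For $\alpha<\alpha_c$ the only maximizer of $\Phi_\alpha$ is $0$, and $\cE(0)=1/2$. For $\alpha>\alpha_c$ every maximizer is positive, and $\cE(q)<1/2$ when $q>0$. The first two claims follow from Theorem~\ref{thm:main}, Proposition~\ref{prp:regular} and the monotonicity of $\cR_{n,d}$ in $n$.

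Under $N_{\sqrt q}$ we can write $x=\sqrt q\,t+\sqrt{1-q}\,g$, with $g$ an independent standard Gaussian. Apply the Donsker--Varadhan inequality to the function $\frac q2\phi(y)(x^2-1)$, with $\phi$ bounded. As $q\to0$,
\[
\Psi(q)\ge\tfrac12q^2\E[\phi(y)(t^2-1)]-\tfrac14q^2\E\phi(y)^2-O(q^3).
\]
Letting $\phi$ approach $\E[t^2-1\mid y]$ gives $\liminf\Psi(q)/q^2\ge\kappa/4$. Hence $\alpha_c\le1/\kappa$.

Now $\kappa=a^4+\Var(\E[t^2\mid y])$. The pair $(t^2,y)$ has the law of $((a+g)^2,\ W+ag+a^2/2)$. For finite $W$ it follows that
\[
\E[(t^2-\E t^2)e^{\mathrm iuy}]=a^2(2\mathrm iu-u^2)\E e^{\mathrm iuy},
\]
which is nonzero for small $u\ne0$. So $\E[t^2\mid y]$ is not constant, and $\kappa>a^4$.

For $W=\infty$ we have $\kappa=a^4$ and $\Psi(q)=\E\log\cosh(u+\sqrt u\,g)-u/2$, where $u=a^2q$. The derivative in $u$ is $\frac12\E\tanh(u+\sqrt u\,g)$. This is at most $u/2$, because $\tanh$ is odd and $1$-Lipschitz. Thus $\Psi(q)\le a^4q^2/4$. Since $-q-\log(1-q)\ge q^2/2$, we get $\alpha_c\ge a^{-4}$.
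\end{proof}

\section{The case of compact support}\label{sec:compact}

We take the class of \citet[Theorem~2]{acp}. The function $\psi$ is fixed and bounded, vanishes beyond $1$, and satisfies $\psi(u)\sim c(1-u)^b$ as $u\uparrow1$, with $b\ge0$. The noise has density proportional to $\psi(\|x\|/\sqrt d)$, and $\rho_d=\sqrt d$. For $0<a\le1$, put
\[
\theta(a)=\begin{cases}a^{b+1},&b<3,\\ a^4\log(2/a),&b=3,\\ a^4,&b>3.\end{cases}
\]

\begin{thm}\label{thm:compact}
For such noise, (A1)--(A3) hold, and $-W$ has the Gamma law with shape $b+1$ and rate $1$. For two symmetric components, $\alpha_c<a^{-4}$ for every $a>0$. There is a constant $C$, depending only on $b$, such that
\[
\frac1{C\theta(a)}\le\alpha_c\le\frac C{\theta(a)},\qquad0<a\le1.
\]
For $0<a\le1$ and $\alpha\ge C/\theta(a)$, the top eigenvector of an explicit weighted covariance matrix gives a rule whose risk stays bounded away from $1/2$.
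\end{thm}

\begin{exa}
The shapes $\mathbf 1\{u\le1\}$ and $(2-u)\mathbf 1\{u\le1\}$, which \citet{acp} singled out as hard to tell apart, both have $b=0$. By Theorem~\ref{thm:main} they have the same limiting risk. For both, $\alpha_c$ is of order $1/a$.
\end{exa}

\begin{proof}
For $w<0$ we have $d^b\psi(e^{w/d})\to c|w|^b$ and $d^b\psi(e^{w/d})\le C|w|^b$. By dominated convergence, $f_d$ converges in $L^1$ to $f(w)=(-w)_+^be^w/\Gamma(b+1)$, and $f_d\le Cf$ almost everywhere. Here $u_+^0$ means $\mathbf 1\{u>0\}$. This gives (A1)--(A3), and Proposition~\ref{prp:two} gives $\alpha_c<a^{-4}$. In the rest of the proof $a\le1$, and constants depend only on $b$.

Put $s=-(y+a^2/2)/a$. By \eqref{density}, the density of $(t,s)$ with respect to $\gamma_1(\dd t)\,\dd s$ is
\[
c_ae^{-as}H_s(t),\qquad H_s(t)=\frac{(s+t)_+^b+(s-t)_+^b}2,\qquad c_a=\frac{a^{b+1}e^{-a^2/2}}{\Gamma(b+1)}.
\]
Norms, variances and entropies of functions of $t$ refer to $\gamma_1$. Let $\bar H(s)=\int H_s\,\dd\gamma_1$. For $s\ge1$, a Taylor expansion on $|t|\le s/2$ and a tail bound elsewhere give
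\begin{equation}\label{large-s}
\bar H(s)\asymp s^b,\qquad\Var(H_s)\le Cs^{2b-4}.
\end{equation}

\noindent{\em Lower bound on $\alpha_c$.}
Let $T_qH(x)=\E H(\sqrt q\,x+\sqrt{1-q}\,g)$ and $\Ent(H)=\int H\log(H/\int H\,\dd\gamma_1)\,\dd\gamma_1$. Then
\[
\Psi(q)=c_a\int e^{-as}\Ent(T_qH_s)\,\dd s,\qquad\Ent(T_qH_s)\le\Var(T_qH_s)/\bar H(s).
\]
Since $H_s$ is even, its Hermite expansion has no linear term, so $\Var(T_qH_s)\le q^2\Var(H_s)$. For $s\ge1$, \eqref{large-s} gives $\Ent(T_qH_s)\le Cq^2s^{b-4}$.

For $s<1$ we distinguish two ranges of $q$. If $q\le1/2$, the Hermite expansion and Gaussian hypercontractivity give $\Var(T_qH_s)\le4q^2\|T_{1/2}H_s\|_2^2\le4q^2\|H_s\|_{3/2}^2$. If $q>1/2$, we use $\Ent(T_qH_s)\le\Ent(H_s)$ and $\log u\le2\sqrt u$. In both cases,
\[
\Ent(T_qH_s)\le8q^2\Big(\frac{\|H_s\|_{3/2}^2}{\bar H(s)}+\frac{\|H_s\|_{3/2}^{3/2}}{\bar H(s)^{1/2}}\Big)\le Cq^2e^{-s^2/7},
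\]
because $\log\|H_s\|_p^p=-s^2/2+O(\log|s|)$ as $s\to-\infty$, for each fixed $p$. Altogether,
\[
\Psi(q)\le Cq^2a^{b+1}\Big(1+\int_1^\infty e^{-as}s^{b-4}\,\dd s\Big)\le Cq^2\theta(a).
\]
Hence $\alpha_c\ge1/(C\theta(a))$.

\medskip\noindent{\em Upper bound on $\alpha_c$.}
Differentiating under the Gaussian integral gives $\E[t^2-1\mid s]=\bar H''(s)/\bar H(s)$. Let $\phi(s)$ be this function for $s\ge0$, and $0$ for $s<0$. It is bounded, by \eqref{large-s} and the Cauchy--Schwarz inequality. We have
\[
\kappa\ge\kappa':=\E\phi(s)^2=c_a\int_0^\infty e^{-as}\frac{\bar H''(s)^2}{\bar H(s)}\,\dd s\ge\theta(a)/C.
\]
For $b<3$, the last inequality holds because $\bar H$ is analytic and not affine. For $b\ge3$, it holds because $\bar H''(s)=b(b-1)\E(s+g)_+^{b-2}\ge cs^{b-2}$. Now apply Proposition~\ref{prp:two}.

\medskip\noindent{\em Spectral rule.}
Compute $s_i$ from $y_i=d\log(\|X_i\|/\sqrt d)$. Put $x_i=\sqrt d\,X_i/\|X_i\|$ and
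\[
\Sigma=\frac1n\sum_{i=1}^n\phi(s_i)(x_ix_i^\top-I).
\]
Write $v$ for the unit vector $V$, and let $t_i=\ip{x_i}v$. By Theorem~\ref{thm:lecam}, $(t_i,s_i)$ converges in law to $(t,s)$. All moments of $t_i$ are bounded, since $|t_i|\le\sqrt d$ and $\|X_i\|\ge\sqrt d/2$ outside an event of exponentially small probability.

By symmetry about $v$, we can write $x_i=t_iv+\beta_ig_i$. Here the $g_i$ are standard Gaussian on $v^\perp$ and independent of the $(t_i,s_i)$, and $\max_i|\beta_i-1|\to0$ in probability. Replacing each $\beta_i$ by $1$ changes $\Sigma$ by $o_P(1)$ in operator norm. We then examine the three blocks of $\Sigma$.

First, $v^\top\Sigma v\to\E[\phi(s)(t^2-1)]=\kappa'$. Second, the squared norm of $n^{-1}\sum\phi(s_i)t_ig_i$ tends to $\E[\phi^2t^2]/\alpha=\E[\phi^2(1+\phi)]/\alpha\le C\kappa'/\alpha$. Third, Bernstein's inequality and a $1/4$-net of the sphere give, with probability tending to one,
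\[
\Big\|\sum_i\phi(s_i)(g_ig_i^\top-I_{v^\perp})\Big\|\le C\Big(d\sum_i\phi(s_i)^2\Big)^{1/2}+Cd.
\]
So $\|\Sigma-\kappa'vv^\top\|\le C(\sqrt{\kappa'/\alpha}+1/\alpha)+o_P(1)$. If $\alpha\kappa'$ exceeds a large enough constant, the top unit eigenvector $\hat v$ satisfies $|\ip{\hat v}v|\ge1/2$ with probability tending to one. One-dimensional projections of $\xi$ are asymptotically standard Gaussian. The sign of $\ip X{\hat v}$ therefore has risk at most $\P(g>a/2)+o(1)$.
\end{proof}

\section{The non-compact and log-concave cases}\label{sec:noncompact}

Both cases rest on the following lemma. Let $\sigma_d$ be the standard deviation of $W_d$, which does not depend on $\rho_d$.

\begin{lem}\label{lem:lc}
Suppose that $\psi_d$ is nonincreasing, $f_d$ is log-concave, $\sigma_d=o(d)$, and $\|\xi\|/\sqrt d\to1$ in probability. Choose $\rho_d$ so that $\E W_d=0$. Then $\rho_d\sim\sqrt d$, and (A1) and (A2) hold. If $\sigma_d\to\infty$, then (A3) holds with $W=\infty$. Otherwise (A3) holds with a finite $W$ along a subsequence.
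\end{lem}

\begin{proof}
A centered log-concave density satisfies, with universal constants,
\begin{equation}\label{env}
f_d(w)\le(C/\sigma_d)\,e^{-c|w|/\sigma_d}.
\end{equation}
This gives (A1), and then $\rho_d\sim\sqrt d$. By \eqref{W}, $e^{-w}f_d(w)$ is nonincreasing. Hence $f_d(w)\le\int_{-\infty}^wf_d\le1$, so $\sigma_d\ge c$, and \eqref{env} gives (A2). By unimodality, $\|f_d(\cdot+u)-f_d\|_1\le2|u|\sup f_d\le C|u|/\sigma_d$, which settles the case $\sigma_d\to\infty$. If $\sigma_d$ is bounded along a subsequence, Helly's selection theorem and \eqref{env} give a further subsequence that converges in $L^1$.
\end{proof}

\subsection{Non-compact support}

We take the conditions under which \citet[Theorem~4]{acp} obtained a normal limit, of which we need the following. The function $\psi$ is fixed, and $\int u^k\psi(u)\,\dd u<\infty$ for all $k\ge1$. For large $u$, $\psi$ is positive, and $L(u)=-u\psi'(u)/\psi(u)$ is differentiable and increases to infinity. With $u_d=L^{-1}(d)$, we have $\nu_d:=u_dL'(u_d)\to\infty$. Finally, for some $\omega_d\to\infty$,
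\begin{equation}\label{taylor}
|d-L((1-\eps)u_d)-\eps\nu_d|\le|\eps|\nu_d/\omega_d\qquad\text{if }\eps^2\le\omega_d/\nu_d.
\end{equation}
The noise has density proportional to $\psi(u_d\|x\|/\sqrt d)$.

\begin{thm}\label{thm:noncompact}
For such noise, assume (A4) and let $\alpha$ be regular for $W=\infty$. Then $\cR_{n,d}\to\cR_\infty(\alpha)$, and the Gaussian fit has maximal risk $\cR_\infty(\alpha)+o_\eps(1)$.
\end{thm}

\begin{exa}
The conditions hold for $\psi(u)=\exp(-u^\beta)$ with any $\beta>0$, and $\nu_d=\beta d$. The case $\beta=2$ shows that $\cR_\infty$ is the limiting minimax risk of the Gaussian mixture itself.
\end{exa}

\begin{proof}
Fix $u_0$ beyond which $L$ is nonnegative and increasing, and replace $\psi$ on $[0,u_0]$ by the constant $\psi(u_0)$. Comparing the masses of $[0,u_0]$ and $[2u_0,3u_0]$ shows that this changes the law of one observation by $O(2^{-d})$ in total variation. So no limiting risk is affected.

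Now $\psi$ is nonincreasing. With $\rho_d=\sqrt d$, the derivative of $\log f_d$ is $1-L(u_de^{w/d})/d$, which is nonincreasing and at most $1$. By \eqref{taylor}, at $w=sd/\sqrt{\nu_d}$ with $s$ fixed, this derivative equals $-(s+o(1))\sqrt{\nu_d}/d$. Taking $s$ large and negative shows that $\sqrt{\nu_d}/d\to0$.

Moreover, $W_d\sqrt{\nu_d}/d$ has a log-concave density whose logarithmic derivative converges to $-s$. It therefore converges, with its moments, to the standard normal law. Thus $\|\xi\|/\sqrt d\to1$ in probability, and $\sigma_d\sim d/\sqrt{\nu_d}$ tends to infinity and is $o(d)$. Lemma~\ref{lem:lc} gives $W=\infty$, and Theorems~\ref{thm:main} and~\ref{thm:fit} apply.
\end{proof}

\subsection{Log-concave noise}

Here the shape may vary arbitrarily with the dimension.

\begin{thm}\label{thm:iff}
For each $d$, let $\xi$ have a radial log-concave density on $\R^d$, with $\E\|\xi\|^2=d$. The following are equivalent.
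\begin{itemize}
\item[(i)] $\Var(\|\xi\|^2)\to\infty$.
\item[(ii)] For all weights satisfying (A4), all $a_1,\dots,a_K$, and every $\alpha$ that is regular for $W=\infty$, we have $\cR_{n,d}\to\cR_\infty(\alpha)$ as $n/d\to\alpha$.
\end{itemize}
\end{thm}

\begin{proof}
The function $\psi_d$ is nonincreasing and log-concave, so $f_d$ is log-concave by \eqref{W}. For a log-concave $\psi_d$, the function $k\mapsto\Gamma(k)^{-1}\int_0^\infty u^{k-1}\psi_d(u)\,\dd u$ is log-concave on $(0,\infty)$ \citep{borell}. Differentiating its logarithm twice at $k=d$ gives $\sigma_d^2\le d^2(\log\Gamma)''(d)=O(d)$.

Center $W_d$. By \eqref{env}, we have $d=\rho_d^2\E e^{2W_d/d}\sim\rho_d^2$, so Lemma~\ref{lem:lc} applies. Again by \eqref{env},
\[
\Var(\|\xi\|^2)=\rho_d^4\Var(e^{2W_d/d})\sim4\sigma_d^2.
\]
If (i) holds, then $W=\infty$, and Theorem~\ref{thm:main} gives (ii). If (i) fails, then $W$ is finite along a subsequence. Take two symmetric components and, by Proposition~\ref{prp:two}, a ratio $\alpha\in(\alpha_c,a^{-4})$. This $\alpha$ is regular for $W=\infty$, with $\cR_\infty(\alpha)=1/2$, whereas $\liminf\cR_{n,d}<1/2$.
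\end{proof}

\section{Discussion}\label{sec:discussion}

For Gaussian noise, the threshold $a^{-4}$ is the spectral transition of \citet{bbp}. The optimal clustering error was predicted by \citet{lesieur}, and rigorous information-theoretic results appear in \citet{banks}, \citet{miolane}, \citet{reeves} and \citet{cmx}. We claim no novelty for that case. The earlier universality results we know of concern entrywise independent noise \citep{lelarge} or supervised empirical risk minimization \citep{dandi}. Known failures of universality come from a norm that does not concentrate \citep{elkaroui} or from non-Gaussian low-dimensional projections \citep{mai}. Neither occurs here: for the ball, the norm concentrates and every projection of fixed dimension is asymptotically Gaussian. Overlapping balls were treated by \citet{fei} as a sub-Gaussian mixture, an approach that cannot detect an advantage over the Gaussian. The other question raised by \citet{acp}, that of estimating the shape, was studied under log-concavity by \citet{xu}.

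Formulas of the type \eqref{Phi} go back to the replica calculations of \citet{watkin} and \citet{reimann}. They were proved for supervised models with Gaussian design by \citet{glm} and, with several indices and under a technical hypothesis, by \citet{aubin}. Those theorems do not directly cover the limit \eqref{limit}, in which the law of $x$ also depends on the unknown, nor the radial model itself.

Our proofs borrow several ideas. Adding observations one at a time follows \citet{pfister}. The upper bound in Proposition~\ref{prp:free} is a discrete form of adaptive interpolation \citep{macris}, with order-preserving paths as in \citet{reeves}. Lemma~\ref{lem:conc} is a variant of overlap concentration \citep{barbier}. The variational viewpoint, and the existence of a greatest subgradient behind Proposition~\ref{prp:regular}, have counterparts in \citet{cmx}. The spectral rule combines reweighting by the norm \citep{brubaker} with the weighted covariance matrices of phase retrieval \citep{luli,mondelli}. To our knowledge, the limit experiment of Theorem~\ref{thm:lecam}, the exact risk for radial mixtures, the criterion for universality and the exponents of Theorem~\ref{thm:compact} are new.

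\bigskip
{\em What does this mean for the choice of a model?}
In our setting, the directions of the observations are always worth exactly as much as a Gaussian sample. Any benefit from modeling the shape must therefore come from the norms. When the squared norm of the noise is spread out, there is no benefit, and a Gaussian fit is as good as knowing the shape. When the noise has a sharp edge, the norms can be worth far more than the directions alone. For $b<3$, the shape parameter $b+1$ of the Gamma limit of \citet{acp} replaces $4$ as the exponent of the separation in the critical sample size.

These conclusions have limits. We assumed that the weights and the Gram matrix of the centers are known, and that the components are spherical. We did not determine the risk at the countably many irregular ratios. The procedures attaining the exact limit involve posterior integrals, and we do not claim that they run in polynomial time. Our only efficient procedure is the spectral rule, which attains the order of the threshold for two components.

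\end{document}
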